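# Attaining the Minimax Rate of Active Learning with Uncertainty Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Uncertainty sampling is the active learning heuristic that refits a classifier after every label and then queries the instance nearest to its decision boundary. Its support vector machine version, Simple Margin, has been in use since 2000. However, exponential savings in labels have been proved only for other algorithms, which sample from the version space or follow a prescribed schedule. We prove that Simple Margin, without modification, learns a homogeneous halfspace from a noiseless Gaussian pool in $\mathbb R^d$ to error $\varepsilon$ with $O(d\log(1/\varepsilon))$ labels. This is optimal among all active learners. The failure probability is $O(\log^2(1/\varepsilon))\,e^{-\Omega(d)}$. The analysis rests on a margin-based covering bound governed by the product of the norm of the classifier and the radius of the hypothesis space. We show that Simple Margin keeps this product bounded on its own. As far as we know, this is the first exponential rate for uncertainty sampling with a retrained support vector machine.

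## 1 Introduction

An active learner saves labels by choosing the instances to be labeled. For homogeneous halfspaces under the standard Gaussian distribution, every learner needs $\Omega(d\log(1/\varepsilon))$ labels to reach error $\varepsilon$ [13], and several algorithms have been designed to approach this bound [1, 2, 7, 8]. A common choice in practice is simpler: fit a support vector machine (SVM) to the labels collected so far, query the pool instance closest to its hyperplane, and repeat [4, 20, 23]. This form of uncertainty sampling [14] is called Simple Margin. Tong and Koller [23] motivated it as an approximate bisection of the version space, and noted that the approximation can be poor when that space is elongated. To our knowledge, it has remained open whether the method achieves exponential savings, even on noiseless Gaussian data. We show that it attains the optimal label complexity, provided $d$ exceeds an absolute constant and a constant multiple of $\log\log(1/\varepsilon)$.

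Our analysis is related to an idea of Zhang, Mahdavi and Jin [24]. Once the norm $R$ of the classifier is fixed, the empirical process of a Lipschitz convex loss over a set of directions of radius $r$ is controlled by the product $Rr$. The binary loss has no such property. In [24], $R$ is prior knowledge and $r$ is halved on a schedule. Simple Margin is given neither, but it generates both: $R$ is the norm of the current SVM solution and $r$ is the radius of the version space. We prove that their product stays below an absolute constant. Roughly, it takes $\Omega(Ad)$ nearby queries to push the product up to a large value $A$, whereas the algorithm can make only $o(A)\,d$ such queries.

## 2 Related Work

Active learners are commonly divided into mellow and greedy ones [9]. The algorithm of [24] is mellow, and that paper leaves greedy selection aside. Simple Margin is greedy. Like [24], we localize to shrinking sets of directions, but we use none of its theorems.

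Several algorithms are known to save exponentially many labels on separable data. Query by committee [8] draws random hypotheses from the version space. The modified Perceptron of [7] uses a reflection update and a shrinking query threshold. The same paper shows that the standard Perceptron update needs $\Omega(1/\varepsilon^2)$ labels under any selection rule, so querying near the boundary is not sufficient. Margin-based algorithms [1, 2] label batches from bands of prescribed widths. For isotropic log-concave distributions, [2] obtains $O((d+\log\log(1/\varepsilon))\log(1/\varepsilon))$ labels at constant confidence. The greedy guarantees in [6, 9] require computing or approximating how each query splits the version space. Simple Margin is not known to approximate that rule [9].

Less is known about uncertainty sampling itself. Kinzel and Ruján [11] proposed querying orthogonally to the current weight vector, and studied the maximum-margin version numerically. Mussmann and Liang [17] interpret uncertainty sampling as preconditioned stochastic gradient descent on a smoothed zero-one loss. Raj and Bach [18] prove an $O(1/n)$ error bound for a streaming gradient variant under a margin condition, and Liu and Li [15] analyze related variants through an equivalent loss. Tifrea, Clarysse and Yang [22] show that margin sampling can lose to passive learning when the budget is small relative to the dimension. Cui and Lu [5] give high-dimensional asymptotics for two successive rounds of empirical risk minimization. None of these results gives an exponential rate.

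Four standard tools enter our proofs: covering at the scale of the margin [3], the Bayesian view of the version space [8], the use of Gordon's inequality for restricted eigenvalue bounds [10, 19], and the logarithmic factor in the inverse-distance energy of points on a curve [12].

## 3 Assumptions

We fix notation and then state the setting.

### 3.1 Notations

Let $\mathbb S$ be the unit sphere of $\mathbb R^d$ and $\|\cdot\|$ the Euclidean norm. A vector $w\in\mathbb S$ represents the classifier $x\mapsto\operatorname{sign}(w^\top x)$. For a target $w_*\in\mathbb S$ and $X\sim\mathcal N(0,I)$, its error is
$$
\operatorname{err}(w)=\Pr\{\operatorname{sign}(w^\top X)\ne\operatorname{sign}(w_*^\top X)\}=\frac{\angle(w,w_*)}{\pi}\le\frac{\|w-w_*\|}{2}.
$$
We write $u_+=\max(u,0)$, and $\phi(u)=(1-u)_+$ for the hinge loss.

### 3.2 Assumptions

Let $\varepsilon\in(0,1/2]$ be the desired error.

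- **Assumption (I)**: The label of $x$ is $\operatorname{sign}(w_*^\top x)$ for an unknown $w_*\in\mathbb S$.
- **Assumption (II)**: The pool consists of $N$ independent draws from $\mathcal N(0,I)$. It is drawn once and used in all rounds.
- **Assumption (III)**: $N\ge C_0\,d^{3/2}\log^2(1/\varepsilon)/\varepsilon$ for a sufficiently large absolute constant $C_0$.

There is no margin assumption, and the learner has no prior knowledge of a norm.

### 3.3 Justification for Assumption (II)

Some restriction on the distribution is unavoidable, since there are pools on which learning a halfspace requires essentially all the labels [6]. Rotation-invariant distributions are the usual benchmark for exponential savings [1, 7, 8].

### 3.4 Justification for Assumption (III)

Even a fully labeled pool must contain $\Omega(d/\varepsilon)$ instances [16]. Assumption (III) exceeds this by a factor $\sqrt d\log^2(1/\varepsilon)$. We use the surplus to control the dependence created by reusing the pool.

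## 4 Algorithm

Let $(x_i,y_i)$ be the $i$th labeled instance and put $z_i=y_ix_i$. After $t$ labels, the learner computes the shortest vector with zero hinge loss, that is, the hard-margin SVM
$$
v_{t+1}=\arg\min\Big\{\|v\| : \sum_{i\le t}\phi(v^\top z_i)=0\Big\}. \tag{1}
$$

> **Algorithm 1** Simple Margin [4, 20, 23]
>
> 1. Draw $w_1$ uniformly from $\mathbb S$, and set $\gamma_1=\infty$.
> 2. For $t=1,2,\dots$:
>    - Query the unlabeled pool instance $x_t$ that minimizes $|w_t^\top x|$.
>    - Compute $v_{t+1}$ by (1).
>    - Set $w_{t+1}=v_{t+1}/\|v_{t+1}\|$ and $\gamma_{t+1}=1/\|v_{t+1}\|$.

The algorithm has no parameters. For the analysis, define the version space before round $t$ and its radius by
$$
V_t=\{w\in\mathbb S: w^\top z_i\ge0\text{ for all }i<t\},\qquad r_t=\max_{w\in V_t}\|w-w_*\|.
$$
Both $\gamma_t$ and $r_t$ are nonincreasing. Moreover $w_t^\top z_i\ge\gamma_t$ for $i<t$, so $w_t\in V_t$.

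**Lemma 1.** *For $t\ge2$ there are $\lambda_i\ge0$ with $\sum_{i<t}\lambda_i=1$ and $\sum_{i<t}\lambda_iz_i=\gamma_tw_t$. In particular, $w_t^\top w_*\ge0$.*

*Proof.* The optimality conditions for (1) give $v_t=\sum_i\alpha_iz_i$, where $\alpha_i\ge0$ and $\alpha_i(v_t^\top z_i-1)=0$. Hence $\sum_i\alpha_i=\|v_t\|^2$, and we take $\lambda_i=\alpha_i/\|v_t\|^2$. The last claim follows from $w_*^\top z_i\ge0$. ∎

## 5 Analysis

We begin with a model in which each query carries fresh randomness, and bound its label complexity in Section 5.2. The main result, for a fixed pool, follows in Section 5.3. The proofs of the supporting results are in the Appendix.

### 5.1 Basics

Throughout, $A$ is a sufficiently large absolute constant that is a power of two. The positive constants $c,C$ may change from line to line. Neither they nor the fixed constants $c_1,c_2$ depend on $A$. The constant $C_0$ and the constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are chosen after $A$. We assume that $d$ exceeds a constant chosen after $A$, since otherwise Theorems 6 and 7 are vacuous.

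Let $\rho_0$ be the largest power of two not exceeding $\varepsilon/A$, and let $\mathcal R$ be the set of powers of two in $[\rho_0,2/A]$. Put
$$
m=\Big\lceil\frac{Ad}{\sqrt{\log A}}\Big\rceil,\qquad T=2m|\mathcal R|=O\Big(d\log\frac1\varepsilon\Big),\qquad \Omega_\rho=\{w\in\mathbb S:\|w-w_*\|\le8A\rho\}.
$$
For $\rho\in\mathcal R$, call round $i$ a *$\rho$-round* if $\gamma_i\ge\rho$ and $w_i\in\Omega_\rho$. Let
$$
P_i=I-w_iw_i^\top,\qquad \sigma_i(w)=\|P_iw\|=\sin\angle(w,w_i).
$$

**Definition 1.** In the *independent query model*, Algorithm 1 receives
$$
x_i=\xi_i+\beta_iw_i,
$$
where $\xi_i\sim\mathcal N(0,P_i)$ given $w_*$ and the past, and $\beta_1,\beta_2,\dots$ are fixed numbers with $|\beta_i|\le\rho_0/4$.

Both this model and the pool model are rotation invariant, so the probability of success does not depend on $w_*$. We therefore take $w_*$ to be uniform on $\mathbb S$. The law of each query depends on $w_*$ only through the previous labels. Hence
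$$
\text{given } w_1 \text{ and } (x_i,y_i)_{i<t},\ \text{ the target } w_* \text{ is uniform on } V_t. \tag{2}
$$
In particular, almost surely $w_i\ne\pm w_*$ and $w_*^\top z_i>0$.

Until Section 5.3 we work in the independent query model. Let $\Pr_i$ denote probability conditional on $\mathcal F_i=\sigma(w_*,w_1,x_1,\dots,x_{i-1})$. For deterministic $w$ and $\tau$, define
$$
\ell_i(w,\tau)=\Pr\nolimits_i\{w^\top z_i\le\tau\}.
$$
When $w$ is random, $\ell_i(w,\tau)$ means this function evaluated at $w$.

**Lemma 2.** *Let $\rho\in\mathcal R$ and $w\in\mathbb S$, and let $D_i(w)$ be the distance from $w$ to $\operatorname{span}(w_i,w_*)$. Then*
$$
\min\Big\{1,\frac{\rho}{\|w-w_i\|}\Big\}\le C\,\ell_i(w,\rho/2), \tag{3}
$$
$$
D_i(w)\le2\pi\|w-w_i\|\,\ell_i(w,\rho/2). \tag{4}
$$

We also need Gordon's comparison inequality [10], in the form of [21, Theorem 3(i)].

**Theorem 1.** *Let $G\in\mathbb R^{d\times n}$, $g\in\mathbb R^d$ and $g'\in\mathbb R^n$ have independent standard normal entries. Let $\Lambda\subset\mathbb R^n$ and $U\subset\mathbb R^d$ be compact, and let $\psi$ be continuous on $\Lambda\times U$. For every real $a$,*
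$$
\Pr\Big\{\min_{\lambda\in\Lambda}\max_{u\in U}\big[u^\top G\lambda+\psi(\lambda,u)\big]<a\Big\}
\le2\Pr\Big\{\min_{\lambda\in\Lambda}\max_{u\in U}\big[\|\lambda\|g^\top u+\|u\|g'^\top\lambda+\psi(\lambda,u)\big]\le a\Big\}.
$$

### 5.2 Label Complexity for Independent Queries

The first result is a covering bound, similar in form to the localized bound of [24], for queries whose distribution changes in every round.

**Theorem 2.** *Fix $\rho\in\mathcal R$, $\tau\in\mathbb R$ and $H\ge0$. Mark at most $Ad$ rounds, where the decision to mark round $i$ is $\mathcal F_i$-measurable. Let $Q\subseteq\mathbb S$ be determined before the first marked query is drawn, and suppose that it has a $(\rho/\log A)$-net of size at most $e^H$. With probability at least $1-2e^{-d}$, for all $w\in Q$ and all $t$,*
$$
\sum_{\text{marked }i<t}\ell_i(w,\tau)\le4\sum_{\text{marked }i<t}\phi\Big(\frac2\rho\,(w^\top z_i-\tau)\Big)+2H+5d .
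$$

The hinge loss is evaluated here at norm $R=2/\rho$. For a cap of radius $r$, the entropy $H$ depends on $R$ and $r$ only through $Rr$. In particular, $H=2d\log A$ is admissible for $Q=\Omega_\rho$, however small $\rho$ is.

The next theorem bounds the number of labels spent at one scale. It is essential that $m/d$ is sublinear in $A$.

**Theorem 3.** *Fix $\rho\in\mathcal R$. With probability at least $1-4e^{-d}$, there are fewer than $2m$ $\rho$-rounds.*

In the other direction, the margin cannot become small unless many queries were made by classifiers near the target. Define
$$
F_t(w,s)=\sum_{i<t}\min\Big\{1,\frac{s}{\sigma_i(w)}\Big\}.
$$

**Theorem 4.** *There is $c_1>0$ such that, for every $t\ge2$ and $s\in(0,1]$,*
$$
\Pr\{\gamma_t\le s\ \text{ and }\ F_t(w_*,s)\le c_1d\}\le Ce^{-cd}.
$$

By (2), the same conclusion holds for nearly every point of $V_t$ in place of $w_*$. Convexity then spreads it along a long arc.

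**Theorem 5.** *There is $c_2>0$ such that, for every $t\ge2$ and $s\in(0,1]$, the following holds with probability at least $1-Ce^{-cd}$. If $\gamma_t\le s$, then $V_t$ contains a great-circle arc of length $h\in[c_2r_t,1]$ on whose middle third the average of $F_t(\cdot,s)$ is at least $c_1d/2$.*

We now combine these results by induction.

**Theorem 6.** *In the independent query model, with probability at least $1-O(\log^2(1/\varepsilon))e^{-\Omega(d)}$, we have $\gamma_T<\rho_0$ and*
$$
r_t\le A\max\{\gamma_t,\rho_0\}\qquad\text{for all }t. \tag{5}
$$

*Proof.* We work on the event that the following hold for every $\rho\in\mathcal R$:

- the conclusion of Theorem 3;
- the conclusion of Theorem 2 with $Q=\Omega_\rho$, $\tau=-\rho/2$, and the first $2m\le Ad$ $\rho$-rounds marked;
- the conclusion of Theorem 5 with $s=2\rho$, for all $2\le t\le T$.

Its complement has probability at most $CT|\mathcal R|e^{-cd}=O(\log^2(1/\varepsilon))e^{-\Omega(d)}$.

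Suppose that (5) first fails at some $t\le T$. Then $t\ge2$ and $A\rho_0<r_t\le2$, so there is $\rho\in\mathcal R$ with
$$
A\rho\le r_t<2A\rho .
$$
It follows that $\gamma_t<2\rho$ and $V_t\subseteq\Omega_\rho$. For $i<t$ we have $r_i\ge r_t>A\rho_0$, so (5) at round $i$ gives
$$
\gamma_i\ge r_i/A\ge\max\{\rho,\ \|w_i-w_*\|/A\}. \tag{6}
$$
Take the arc from Theorem 5. Let $p,q$ be its endpoints and $\Gamma$ its middle third. Its length satisfies $c_2A\rho\le h\le1$. We bound the average of $F_t(\cdot,2\rho)$ over $\Gamma$ by dividing the rounds $i<t$ into three groups. By (6), the first two groups consist of $\rho$-rounds.

*Group 1: $w_i\in\Omega_\rho$ and $\sigma_i\ge h/100$ throughout $\Gamma$.* There are fewer than $2m$ such rounds, and each contributes at most $200\rho/h$. Their total is at most $Cm/A$.

*Group 2: $w_i\in\Omega_\rho$ and $\sigma_i(w)<h/100$ for some $w\in\Gamma$.* Write
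$$
p=w\cos a-e\sin a,\qquad q=w\cos b+e\sin b,
$$
where $e\perp w$ is a unit vector and $a,b\in[h/3,2h/3]$. Both sines are at least $h/4$. Since $|e^\top w_i|\le\sigma_i(w)\le1/100$, the Gaussian variable $e^\top x_i$ has variance at least $0.99$. Treating $w$ and $e$ as fixed, we get
$$
\Pr\nolimits_i\{|e^\top x_i|<1/2\}\le0.41,\qquad \Pr\nolimits_i\{|w^\top x_i|>h/25+\rho/4\}\le1/16,
$$
where the second bound is Chebyshev's inequality. If neither event occurs, then whatever the label,
$$
\min\{p^\top z_i,\ q^\top z_i\}\le h/25+\rho/4-h/8\le-\rho/2 .
$$
Hence $\ell_i(p,-\rho/2)+\ell_i(q,-\rho/2)\ge1/2$. Since $p,q\in V_t$, their hinge terms in Theorem 2 vanish. So this group contains at most $Cd\log A$ rounds.

On a great circle parametrized by arc length $u$, we have $\sigma_i\ge|\sin(u-u_0)|$ for some $u_0$. The average of $\min\{1,2\rho/\sigma_i\}$ over $\Gamma$ is therefore at most $C(\rho/h)\log(h/\rho)\le C\log A/A$. The total for this group is at most $Cd\log^2A/A$.

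*Group 3: $w_i\notin\Omega_\rho$.* Round $1$ contributes at most $1$. For $j\ge3$, consider the rounds $i\ge2$ with
$$
2^jA\rho<\|w_i-w_*\|\le2^{j+1}A\rho .
$$
If there are any, then $2^j\rho\in\mathcal R$, and by (6) they are $2^j\rho$-rounds. Thus there are fewer than $2m$ of them. Lemma 1 gives $\sigma_i(w_*)\ge\|w_i-w_*\|/\sqrt2$, so on $\Gamma$ we have $\sigma_i\ge\sigma_i(w_*)-r_t\ge2^jA\rho/4$. Summing over $j$, the total for this group is at most $1+Cm/A$.

Adding the three totals and using Theorem 5 yields
$$
\frac{c_1d}{2}\le1+\frac{Cd}{\sqrt{\log A}}+\frac{Cd\log^2A}{A},
$$
which is false for large $A$ and $d$. Thus (5) holds for $t\le T$.

Now let $t\le T$ satisfy $\gamma_t\ge\rho_0$, and let $\rho$ be the largest element of $\mathcal R$ with $\rho\le\gamma_t$. If $\rho=2/A$, then $\Omega_\rho=\mathbb S$. Otherwise $\gamma_t<2\rho$, and (5) gives $w_t\in\Omega_\rho$. In both cases $t$ is a $\rho$-round. There are fewer than $2m|\mathcal R|=T$ such rounds, so $\gamma_T<\rho_0$. Finally, $r_t\le r_T\le A\rho_0$ for $t>T$. ∎

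**Remark.** The case $\beta_i=0$ is the scheme of Kinzel and Ruján [11] with Gaussian inputs and the maximum-margin rule, in which queries are synthesized on the current hyperplane.

### 5.3 Label Complexity for a Fixed Pool

With a fixed pool, each query reveals that a thin slab contains no other unlabeled instance, so the queries are dependent. Under Assumption (III) these slabs overlap very little, and a change of measure transfers Theorem 6.

**Theorem 7.** *Suppose Assumptions (I)–(III) hold. For every $w_*\in\mathbb S$, with probability at least $1-O(\log^2(1/\varepsilon))e^{-\Omega(d)}$, Algorithm 1 has both of the following properties.*

*(a) In every round $t\ge2$, every $w\in V_t$, and in particular $w_t$, satisfies*
$$
\operatorname{err}(w)\le\max\Big\{\varepsilon,\ \frac{A}{\|v_t\|}\Big\}.
$$

*(b) Once $T=O(d\log(1/\varepsilon))$ labels have been requested, $\|v_t\|>A/\varepsilon$, and hence $\operatorname{err}(w_t)\le\varepsilon$.*

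**Remark.** The number of labels is optimal, by the counting argument of [13]. There are $(c/\varepsilon)^{d-1}$ targets whose pairwise disagreements exceed $2\varepsilon$. A learner that sees $n$ labels succeeds on a random one of them with probability at most $2^n(\varepsilon/c)^{d-1}$.

**Remark.** Part (a) gives a stopping rule: stop as soon as $\|v_t\|\ge A/\varepsilon$. The norm, which [24] takes as prior knowledge, is computed here by the algorithm and certifies its accuracy.

## 6 Conclusion

We have shown that Simple Margin attains the minimax label complexity for homogeneous halfspaces on Gaussian pools. The reason is that the product of the SVM norm and the radius of the version space stays bounded, so each doubling of the norm costs $O(d)$ labels. The result has limits. Its constants are large, and it is informative only when $d$ is large and $\log\log(1/\varepsilon)$ is at most a small multiple of $d$. We do not settle the limit $\varepsilon\to0$ in a fixed dimension, nor the cases of noisy labels and other distributions.

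## A Proof of Lemma 2

Since $|\beta_i|\le\rho/4$, we have $w^\top z_i\le y_iw^\top\xi_i+\rho/4$. The variable $w^\top\xi_i$ is centered Gaussian with standard deviation $\sigma_i(w)\le\|w-w_i\|$. It therefore lies in $[-\rho/4,\rho/4]$ with probability at least $c\min\{1,\rho/\|w-w_i\|\}$. This proves (3).

For (4), assume $D_i(w)>0$ and let $\alpha$ be the angle between $P_iw$ and $P_iw_*$. Then
$$
D_i(w)=\sigma_i(w)\sin\alpha\le\alpha\|w-w_i\|.
$$
The label is the sign of $w_*^\top\xi_i+\beta_iw_*^\top w_i$. If $\beta_iw_*^\top w_i\ge0$, then $y_iw^\top\xi_i<0$ on the event $\{w_*^\top\xi_i>0>w^\top\xi_i\}$, which has probability $\alpha/(2\pi)$. If $\beta_iw_*^\top w_i<0$, use the event with both signs reversed. In either case $\ell_i(w,\rho/2)\ge\alpha/(2\pi)$. ∎

## B Proof of Theorem 2

All sums run over marked rounds. For a net point $w'$, let $E_i$ be the indicator of $\{w'^\top z_i\le\tau+\rho/8\}$ and let $\pi_i=\Pr_i\{E_i=1\}$. Since $\mathrm E[e^{-E_i}\mid\mathcal F_i]\le e^{-\pi_i/2}$, the process $\exp\sum_{i<t}(\pi_i/2-E_i)$ is a supermartingale. Ville's maximal inequality and a union bound show that, with probability at least $1-e^{-d}$,
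$$
\sum_{i<t}\pi_i\le2\sum_{i<t}E_i+2H+2d\qquad\text{for all net points and all }t. \tag{7}
$$

Next, number the marked rounds $1,\dots,Ad$, using zero vectors for those that never occur. For a fixed unit vector $u$ and a fixed set $J$ of $d$ of these numbers, successive conditioning gives
$$
\mathrm E\exp\Big(\frac14\sum_{j\in J}(u^\top\xi_j)^2\Big)\le2^{d/2}.
$$
Take a union bound over at most $(eA)^d$ sets $J$ and over a $1/2$-net of $\mathbb S$ with at most $5^d$ points. Since $|\beta_i|\le1$, with probability at least $1-e^{-d}$,
$$
\sum_{j\in J}(u^\top x_j)^2\le Cd\log A\qquad\text{for all }u\in\mathbb S\text{ and all }|J|=d. \tag{8}
$$

Let $w\in Q$, and choose a net point $w'$ with $\|w-w'\|\le\rho/\log A$. By (8), for large $A$, fewer than $d$ marked rounds satisfy $|(w-w')^\top x_i|>\rho/8$. In any other marked round with $E_i=1$, we have $w^\top z_i\le\tau+\rho/4$, so the hinge term is at least $1/2$. Hence
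$$
\sum_{i<t}E_i\le d+2\sum_{i<t}\phi\Big(\frac2\rho(w^\top z_i-\tau)\Big).
$$
Finally, for a standard normal $g$ and large $A$,
$$
\ell_i(w,\tau)\le\pi_i+\Pr\{|g|>(\log A)/8-1\}\le\pi_i+1/A .
$$
Summing over at most $Ad$ rounds and applying (7) proves the theorem. ∎

## C Proof of Theorem 3

Call the first $m$ $\rho$-rounds the first phase and the next $m$ the second phase. We show that the first phase confines the later classifiers to a thin tube, and that the tube has no room for a complete second phase.

**The tube.** Suppose the first phase is completed. Let $Q$ be the compact set of $w\in\Omega_\rho$ with $w^\top z_i\ge\rho$ for all rounds $i$ of that phase. It contains the classifier of every later $\rho$-round, so we may assume that it is nonempty.

Apply Theorem 2 to the first phase and the set $\Omega_\rho$, with $\tau=\rho/2$. The hinge terms vanish on $Q$. By (4) and $\|w-w_i\|\le16A\rho$, except with probability $2e^{-d}$,
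$$
\sum_{i\text{ in the first phase}}D_i(w)\le CA\rho\,d\log A\qquad\text{for all }w\in Q.
$$
Put $b=\rho\log^2A$. Dividing by $m$, we see that for any $w,w'\in Q$ there is a round $i$ with $D_i(w)+D_i(w')\le b$.

Let $P_*$ be the projection onto $w_*^\perp$, and fix $w'\in Q$ maximizing $\|P_*w'\|$. For each $w\in Q$, the vectors $P_*w$ and $P_*w'$ lie within $b$ of a common line $\mathbb RP_*w_i$. The sine of the angle is a metric on lines. So if $P_*w\ne0$,
$$
\sin\angle(P_*w,P_*w')\le\frac b{\|P_*w\|}+\frac b{\|P_*w'\|}\le\frac{2b}{\|P_*w\|}.
$$
Thus $Q$ lies within $2b$ of a two-dimensional subspace containing $w_*$ and $w'$. Since $Q\subseteq\Omega_\rho$, it lies within $4b$ of a great-circle arc of length at most $CA\rho$. Consequently,
$$
\text{for } b\le h\le A\rho,\ \ Q\text{ can be partitioned into at most }CA\rho/h\text{ sets of diameter at most }9h. \tag{9}
$$

**An upper bound on the energy.** Taking $h=b$ in (9) gives a $(\rho/\log A)$-net of $Q$ with at most $CA(C\log^3A)^d$ points. For $d\ge\log A$, we may therefore take $H=Cd\log\log A$.

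Both $Q$ and the validity of (9) are determined at the end of the first phase. When (9) holds, we can thus apply Theorem 2 to the second phase and the set $Q$, again with $\tau=\rho/2$. This fails with probability at most $2e^{-d}$.

Suppose the second phase is completed, and let $i,j$ range over its rounds. Each $w_j$ lies in $Q$ and has margin at least $\rho$ on all earlier queries. By (3),
$$
\sum_{i<j}\min\Big\{1,\frac\rho{\|w_i-w_j\|}\Big\}\le Cd\log\log A\qquad\text{for every }j.
$$
Summing over $j$, and counting each diagonal term as $1$, we obtain
$$
\mathcal E:=\sum_{i,j}\min\Big\{1,\frac\rho{\|w_i-w_j\|}\Big\}\le Cmd\log\log A. \tag{10}
$$

**A lower bound on the energy.** Let $h$ range over the powers of two in $[b,A\rho]$. There are at least $c\log A$ of them. For each $h$, (9) and the Cauchy–Schwarz inequality give at least $cm^2h/(A\rho)$ ordered pairs with $\|w_i-w_j\|\le9h$. Since $h\ge\rho$, summing a geometric series shows that, for all $u\ge0$,
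$$
\sum_h\frac\rho h\,\mathbf 1\{u\le9h\}\le C\min\{1,\rho/u\}.
$$
Hence $\mathcal E\ge cm^2\log A/A$. Together with (10), this gives
$$
m\le\frac{CAd\log\log A}{\log A},
$$
which contradicts $m\ge Ad/\sqrt{\log A}$ for large $A$. ∎

## D Proof of Theorem 4

Let $a_i=w_*^\top z_i\ge0$, and let $b_i\ge1$ be the largest power of two not exceeding $1+a_i/s$. Set $\eta=1/2000$.

**A coupling.** Let $\Pi_i$ be the projection onto $\operatorname{span}(w_i,w_*)$, and let $e_i=P_iw_*/\sigma_i(w_*)$. Then $\Pi_ix_i=\beta_iw_i+g_ie_i$, where $g_i$ is conditionally standard normal. Given the past, $g_i$ determines $y_i$, $b_i$ and
$$
a_i=|\sigma_i(w_*)g_i+\beta_iw_*^\top w_i|.
$$
The remaining component of $x_i$ is a centered Gaussian independent of $g_i$.

We may therefore generate the run from an array $(G_{k,n})_{k\ge0,n\ge1}$ of independent $\mathcal N(0,I)$ vectors. In round $i$, first draw $g_i$. If $b_i=2^k$, let $G_i$ be the first unused entry of row $k$, and set
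$$
z_i=y_i(\beta_iw_i+g_ie_i)+(I-\Pi_i)G_i,\qquad x_i=y_iz_i.
$$
Given $g_i$ and everything drawn earlier, $G_i$ is standard Gaussian, so the run has the correct law. Moreover,
$$
\nu_i:=\|z_i-G_i\|\le1+|g_i|+\|\Pi_iG_i\|.
$$

**Bounding the number of small margins.** Let $\chi_i=b_i^{-2}+\nu_i^2\mathbf 1\{\nu_i>b_i\}$. Then $\chi_i\le(1+\nu_i^4)/b_i^2$ and $\chi_i\le1+\nu_i^2$. Using $\nu_i^2\le3(1+g_i^2+\|\Pi_iG_i\|^2)$, we obtain
$$
e^{\chi_i/16}-1\le\chi_ie^{\chi_i/16}\le Cb_i^{-2}\exp\Big(\frac{g_i^2+\|\Pi_iG_i\|^2}4\Big).
$$
Since $\Pi_i$ has rank two, the expectation of the right side given the past is at most
$$
C\int\Big(1+\frac{|\sigma_i(w_*)g+\beta_iw_*^\top w_i|}s\Big)^{-2}e^{-g^2/4}\,dg\le C_1\min\Big\{1,\frac s{\sigma_i(w_*)}\Big\}
$$
for an absolute constant $C_1$. Hence $\exp\big(\sum_{i<t}\chi_i/16-C_1F_t(w_*,s)\big)$ has expectation at most $1$. Put $c_1=\eta/(16(C_1+1))$. By Markov's inequality, except with probability $e^{-c_1d}$, the condition $F_t(w_*,s)\le c_1d$ implies
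$$
\sum_{i<t}\chi_i\le\eta d. \tag{11}
$$
Under (11), the entries used before round $t$ all have indices in the deterministic set $\mathcal I=\{(k,n):n\le\eta4^kd\}$.

**A restricted eigenvalue bound.** We claim that, with probability at least $1-Ce^{-cd}$, every finitely supported $\lambda\ge0$ on $\mathcal I$ satisfies
$$
\Big\|\sum_{k,n}\lambda_{k,n}G_{k,n}\Big\|+\sum_{k,n}2^k\lambda_{k,n}\ge\frac{\sqrt d}2\|\lambda\|. \tag{12}
$$
First restrict to $k\le K$. Apply Theorem 1 with $\Lambda$ the set of nonnegative unit vectors, $U=\mathbb S$ and $\psi=\sum2^k\lambda_{k,n}$. The min-max value on its right side is at least $\|g\|-W$, where
$$
W^2=\sum_{k,n}(-g'_{k,n}-2^k)_+^2,\qquad \mathrm EW^2\le\eta d\sum_{k\ge0}4^ke^{-4^k/2}\le2\eta d.
$$
Both $\|g\|$ and $W$ are $1$-Lipschitz functions of standard Gaussian vectors. So $\|g\|>3\sqrt d/4$ and $W<\sqrt d/4$, except with probability $Ce^{-cd}$, uniformly in $K$. Letting $K\to\infty$ proves the claim.

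**The contradiction.** Suppose that (11), (12) and $\gamma_t\le s$ all hold. Take $\lambda$ from Lemma 1. Then $\|\sum_i\lambda_iz_i\|=\gamma_t\le1$ and $\sum_i\lambda_ia_i=\gamma_tw_t^\top w_*\le s$. It follows that $\sum_i\lambda_ib_i\le2$. By (11) and the Cauchy–Schwarz inequality,
$$
\sum_i\lambda_i\nu_i\le\sum_i\lambda_ib_i+\sum_i\lambda_i\nu_i\mathbf 1\{\nu_i>b_i\}\le2+\sqrt{\eta d}\,\|\lambda\|.
$$
Substituting into (12) gives $\frac12\sqrt d\,\|\lambda\|\le5+\sqrt{\eta d}\,\|\lambda\|$, and so $\|\lambda\|\le20/\sqrt d$. Jensen's inequality and (11) now give
$$
\frac12\le\sum_i\frac{\lambda_i}{b_i}\le\sqrt{\eta d}\,\|\lambda\|\le20\sqrt\eta<\frac12,
$$
which is impossible. ∎

## E Proof of Theorem 5

Call $w\in V_t$ *bad* if $F_t(w,s)\le c_1d$. The bad set and $\gamma_t$ are determined by $w_1$ and $(x_i,y_i)_{i<t}$. Let $f$ be the fraction of $V_t$, in surface measure, that is bad. By (2), Theorem 4 says that
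$$
\mathrm E[f\,\mathbf 1\{\gamma_t\le s\}]\le Ce^{-cd}.
$$
Markov's inequality gives an absolute constant $\kappa\in(0,1/4]$ such that, except with probability $Ce^{-cd}$, the condition $\gamma_t\le s$ implies $f\le e^{-2\kappa d}$. We assume this bound on $f$. The rest of the argument is deterministic.

Let $K=\{aw:0\le a\le1,\ w\in V_t\}$, which is a convex body. Since $V_t$ is connected, it contains two points at distance $r_t/2\le1$. The sine of the angle between them is at least $r_t/4$. By the triangle inequality for lines, one of the two points, say $p$, satisfies $\sin\angle(v,p)\ge r_t/8$ for at least half of the $v\in K$, by volume. Hence
$$
K'=\{v\in K:\ \|v\|\ge1/2,\ \sin\angle(v,p)\ge r_t/8\}
$$
has volume at least $\operatorname{vol}(K)/4$.

For $u\in[0,\kappa]$, convexity gives $K'+up\subseteq(1+\kappa)K$. The points of $(1+\kappa)K$ with a bad direction have volume at most
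$$
(1+\kappa)^de^{-2\kappa d}\operatorname{vol}(K)\le e^{-\kappa d}\operatorname{vol}(K).
$$
By Fubini's theorem, there is $v\in K'$ such that $v+up$ has a bad direction for at most a fraction $4e^{-\kappa d}$ of the $u\in[0,\kappa]$.

As $u$ varies, this direction traces a great-circle arc in $V_t$ at speed
$$
\frac{\|v\|\sin\angle(v,p)}{\|v+up\|^2}\le\frac1{\|v+up\|}.
$$
Since $1/4\le\|v+up\|\le5/4$, the speed lies in $[r_t/25,\,4]$ and varies by a factor of at most $25$. The length of the arc is therefore between $\kappa r_t/25$ and $1$. Its bad fraction is at most $100e^{-\kappa d}\le1/6$ for large $d$. So $F_t(\cdot,s)>c_1d$ on at least half of its middle third, and the theorem holds with $c_2=\kappa/25$. ∎

## F Proof of Theorem 7

Let $\mu=\mathcal N(0,I)$. Given $w_*$ and $w_1$, each $w_i$ is a function of $x_1,\dots,x_{i-1}$. Define
$$
\beta_i=w_i^\top x_i,\qquad \xi_i=P_ix_i,\qquad S_i=\{x:|w_i^\top x|<|\beta_i|\},\qquad p_i=\mu(S_i).
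$$
Note that $|\beta_i|\le2p_i$ whenever $p_i\le1/2$. Put $n=N-T$ and $B=(4T+2\log N)/n$. For large $C_0$, Assumption (III) gives $N\ge2T$ and $B\le\rho_0/8$.

Let $t_*$ be the first $t$ at which one of the following occurs:

1. $\gamma_{t+1}<\rho_0$;
2. $t=T$;
3. $\|\xi_t\|>2\sqrt d$;
4. $p_1+\dots+p_t>B$.

Say that the run *succeeds* if $\gamma_{t_*+1}<\rho_0$ and (5) holds for all $t\le t_*+1$. Success is determined by the first $t_*$ queries. Since $r_t$ and $\gamma_t$ are nonincreasing and $A\rho_0\le\varepsilon$, success implies both (a) and (b).

**Bounding the density of the queries.** If $x_1,\dots,x_t$ are the first $t\le T$ queries, then the other $N-t$ pool instances avoid $\bigcup_{i\le t}S_i$. The density of the queries with respect to $\mu^{\otimes t}$ is therefore at most
$$
N^t\exp\Big(-n\,\mu\Big(\bigcup_{i\le t}S_i\Big)\Big).
$$
On $\{t_*=t\}$, for $i<j\le t$, we have
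$$
\r\!\rho_0\le w_j^\top z_i\le|\beta_i|+\sigma_i(w_j)\|\xi_i\|\le\rho_0/4+2\sqrt d\,\sigma_i(w_j).
$$
Thus $\sigma_i(w_j)\ge\rho_0/(4\sqrt d)$. Narrow the last slab, if necessary, so that the measures of the slabs sum to $\min\{B,\sum_{i\le t}p_i\}$. Under $\mu$, the pair $(w_i^\top x,w_j^\top x)$ has density at most $1/(2\pi\sigma_i(w_j))$. Hence
$$
\mu(S_i\cap S_j)\le C\mu(S_i)\mu(S_j)\sqrt d/\rho_0 .
$$
By Bonferroni's inequality, the density of the queries on $\{t_*=t\}$ is at most
$$
e^\Delta n^t\exp\Big(-n\min\Big\{B,\sum_{i\le t}p_i\Big\}\Big),\qquad \Delta=\frac{2T^2}N+\frac{CnB^2\sqrt d}{\rho_0}. \tag{13}
$$
The function $N\mapsto(T+\log N)^2/N$ is decreasing. Assumption (III) therefore gives
$$
\Delta=O\Big(\frac{\sqrt d\,(T+\log N)^2}{\varepsilon N}\Big)=O\Big(\frac{\log^2C_0}{C_0}\Big)\,d. \tag{14}
$$

**Runs in which condition 4 occurs at $t_*$.** Under $\mu^{\otimes t}$, the variables $p_i$ are independent and uniform on $[0,1]$. So the event $\sum_{i<t}p_i\le B$ has measure $B^{t-1}/(t-1)!$. By (13), these runs have total probability at most
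$$
e^\Delta n\,e^{-nB}\sum_{k<T}\frac{(nB)^k}{k!}\le e^\Delta n\,2^Te^{-nB/2}\le e^{\Delta-T}.
$$

**All other runs.** Consider the reference law whose density with respect to $\mu^{\otimes T}$ is
$$
\prod_{i\le T}\frac{ne^{-np_i}}{1-e^{-n}}.
$$
When condition 4 does not occur at $t_*$, (13) bounds the density of the stopped run by $e^\Delta$ times its reference density.

Under the reference law, the $\beta_i$ are independent and identically distributed. Given all of them, each $\xi_i$ is conditionally $\mathcal N(0,P_i)$. Condition on the $\beta_i$, and replace by zero each one whose absolute value exceeds $\rho_0/4$. This produces the independent query model. It does not change the stopped runs under consideration, because these have $|\beta_i|\le2B\le\rho_0/4$ for $i\le t_*$.

Such a run can fail only if the conclusion of Theorem 6 fails or condition 3 occurs. The latter has probability at most $Te^{-d/2}$. Altogether, the failure probability on the fixed pool is at most
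$$
e^\Delta\Big(e^{-T}+Te^{-d/2}+O\big(\log^2(1/\varepsilon)\big)e^{-\Omega(d)}\Big).
$$
Since $T\ge d$, (14) shows that this is $O(\log^2(1/\varepsilon))e^{-\Omega(d)}$ when $C_0$ is large enough. ∎
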